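\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\oF}{\overline{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Converse theorems for convolution of distributions\\ with light tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~For a distribution $F$ on $[0,\infty)$ with unbounded support, put $R(t)=\overline{F*F}(2t)/\oF(t)^2$ and $\Lambda=-\log\oF$. Known results on light tails compute $R$ from regularity assumptions on $\oF$. We prove converses that assume no regularity of $F$. The quotient $R/\Lambda$ has a finite positive limit if and only if $\oF(t)=b(t)e^{-\alpha t}$ with $\alpha>0$ and $b$ regularly varying of index greater than $-1$. The relation $R\sim r(\Lambda)$ holds for some self-neglecting $r\to\infty$ if and only if $F$ has a Gaussian tail. We also identify the tail whenever $R$ is regularly varying, provided, for index $1$, that $R(t)/t$ has a limit in $[0,\infty]$.
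\end{quote}

\section{Introduction}\label{sec1}

Throughout, $F$ is a distribution on $[0,\infty)$ whose tail $\oF=1-F$ never vanishes, and $X,Y$ are independent with law $F$. Their sum has law $F*F$. One writes $F\in\mathcal L_\alpha$ when $\oF(t-u)/\oF(t)\to e^{\alpha u}$ for every $u$ as $t\to\infty$. For $\alpha>0$, two standard sources of such distributions are the tails
\begin{equation}\label{chi}
\oF(t)=e^{-\alpha t+\chi(t)},\qquad \chi\in RV_\rho,\quad 0<\rho<1,
\end{equation}
with $\chi$ sufficiently smooth, and the gamma-like tails
\begin{equation}\label{gam}
\oF(t)=b(t)e^{-\alpha t},\qquad b\in RV_\beta,\quad \beta\in\mathbb R.
\end{equation}
Here $RV_\rho$ is the class of regularly varying functions of index $\rho$.

The convolution tails of these families are well understood. Cline (1986) found their first-order behaviour, and Peng and Liao (2015) obtained second-order expansions under second-order regular variation. Omey et al.\ (2018) give further results on functions of the form \eqref{gam}. Still lighter tails were treated through their densities by Rootz\'en (1987) and Balkema et al.\ (1993), and Asmussen et al.\ (2017) recast that theory in terms of tails.

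For the family \eqref{chi}, Peng and Liao normalize the convolution tail by the square of $\oF$ at the midpoint. In effect, they expand the \emph{midpoint ratio}
\begin{equation}\label{R}
R(t)=\frac{\overline{F*F}(2t)}{\oF(t)^2}
=\frac1{\PP(\min(X,Y)>t\mid X+Y>2t)}.
\end{equation}
The leading term of their Theorem 1 reads
\begin{equation}\label{PL}
R(t)\sim \alpha t\sqrt{\frac{\pi}{\rho(1-\rho)\chi(t)}},
\end{equation}
which is regularly varying with index in $(1/2,1)$. For \eqref{gam} the ratio is regularly varying with index at least $1$. So the two families occupy adjacent ranges of a single scale. Are there other distributions on this scale, or does the behaviour of $R$ force the form of the tail?

Little appears to be known in this direction. For the usual ratio $\overline{F*F}(t)/\oF(t)$, Foss and Korshunov (2007) identified the only possible limit for an arbitrary $F$. That ratio tends to infinity for \eqref{chi} and for \eqref{gam} with $\beta>-1$, so its limit does not separate these tails. The closest work on $R$ itself is by Feldheim and Feldheim (2016). Their proof of a conjecture of Alon shows in particular that $R$ is unbounded for every $F$. We know of no earlier result that recovers the tail of an arbitrary $F$ from the asymptotics of $R$. Such a result is Mercerian in the sense of Bingham et al.\ (1987, Chapter 5), but the classical theorems there concern linear transforms, whereas \eqref{R} is quadratic.

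We show that $R$ does force the tail. Suppose that $R$ is regularly varying and, if its index is $1$, that $R(t)/t$ has a limit in $[0,\infty]$. Then the tail is of Pareto type, of the form \eqref{gam}, of the form \eqref{chi} with $0\le\rho\le1$, or of Weibull type with exponent at least $1$. The main step characterizes gamma-like tails with $\beta>-1$, and Gaussian tails, by comparing $R$ with $-\log\oF$. No density, convexity or membership of $\mathcal L_\alpha$ is assumed.

The proofs touch the quantile function of $F$ by smooth model functions. Comparing $-\log\oF$ with its convex minorant is the idea of Feldheim and Feldheim (2016). We use curved envelopes whose own midpoint ratio nearly equals $R$, and we exploit the near equality at contact points. The use of contact points and of a maximum principle is borrowed from the theory of nonlocal elliptic equations; see Caffarelli and Silvestre (2009).

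Section \ref{sec2} collects definitions and known facts. Section \ref{sec3} states the results and gives examples, and Section \ref{sec4} contains the proofs.

\section{Preliminaries}\label{sec2}

Write $\Lambda=-\log\oF$. Note that $1\le R\le 2/\oF$, so $R$ is locally bounded. Unspecified limits are taken at infinity.

\begin{definition}
A measurable, eventually positive function $f$ belongs to $RV_\kappa$ if $f(tx)/f(t)\to x^\kappa$ for all $x>0$.
\end{definition}

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem in their standard forms (Bingham et al., 1987, Section 1.5).

\begin{definition}
A positive continuous function $r$ is \emph{self-neglecting} if $r(y)=o(y)$ and $r(y+r(y)x)/r(y)\to1$ locally uniformly in $x\in\mathbb R$.
\end{definition}

The next notion is the version for tails of the one studied by Balkema et al.\ (1993).

\begin{definition}\label{defG}
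$F$ has a \emph{Gaussian tail} if $\oF\sim e^{-\psi}$, where $\psi$ is $C^2$ with $\psi''>0$ on a half-line, and $(\psi'')^{-1/2}$ is self-neglecting.
\end{definition}

Examples are $\psi(t)=\alpha t-t^\rho$ with $0<\rho<1$, $\psi(t)=t^p$ with $p>1$, and $\psi(t)=e^t$. The two lemmas below are known, and we include their short proofs.

\begin{lemma}\label{smooth}
A self-neglecting $r$ is asymptotically equal to a $C^2$ function $\tilde r$ with $\tilde r'\to0$ and $\tilde r\tilde r''\to0$.
\end{lemma}

\noindent{\bf Proof.} Let $y_{i+1}=y_i+r(y_i)$, so that $y_i\to\infty$. Take a smooth $\vartheta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $0\le x\le1$ set $\tilde r(y_i+r(y_i)x)=r(y_i)+\vartheta(x)\{r(y_{i+1})-r(y_i)\}$. The claims follow because $r(y)/r(y_i)\to1$ uniformly for $y\in[y_i,y_{i+1}]$. \qed

\medskip
Define
\[
J(\beta)=\int_{-1}^1(1-x^2)^\beta dx=\frac{\sqrt\pi\,\Gamma(\beta+1)}{\Gamma(\beta+3/2)},\qquad \beta>-1.
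\]
This is a decreasing bijection from $(-1,\infty)$ onto $(0,\infty)$. Given $\alpha\in[0,\infty)$, put
\[
b(t)=e^{\alpha t}\oF(t),\qquad M(t)=1+\alpha\int_0^tb(u)du,\qquad \mu(du)=e^{\alpha u}F(du).
\]
Integration by parts gives $\mu[0,t]=M(t)-b(t)$. Splitting $\{X+Y>2t\}$ according to whether $\min(X,Y)>t$ gives
\begin{equation}\label{split}
(R(t)-1)\,b(t)^2=2\int_{[0,t]}b(2t-u)\,\mu(du).
\end{equation}

\begin{lemma}\label{cline}
\emph{(cf.\ Cline, 1986)} Let $\alpha\ge0$ and $b\in RV_\beta$. If $\alpha>0$ and $\beta>-1$, then $R(t)\sim\alpha J(\beta)t$. In all other cases $M\in RV_0$ and $R\sim2^{1+\beta}M/b$.
\end{lemma}

\noindent{\bf Proof.} We have $b=o(M)$, so $\mu[0,t]\sim M(t)$. In the first case $M(t)\sim\alpha tb(t)/(\beta+1)$, and the measures $\mu(t\,dx)/M(t)$ on $[0,1]$ converge weakly to $(\beta+1)x^\beta dx$. In the other cases $M$ is slowly varying and these measures converge to the unit mass at $0$. Now use \eqref{split} and the uniform convergence of $b(t(2-x))/b(t)$ to $(2-x)^\beta$. \qed

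\section{Main results}\label{sec3}

In this section $F$ is any distribution on $[0,\infty)$ with unbounded support. The first theorem compares $R$ with $\Lambda$. Its ``if'' parts and formula \eqref{BKR} are essentially due to Cline (1986) and Balkema et al.\ (1993). Our contribution is the ``only if'' parts.

\begin{theorem}\label{th1}
\begin{itemize}
\item[(i)] Let $0<c<\infty$. Then $R(t)/\Lambda(t)\to c$ if and only if $\oF(t)=b(t)e^{-\alpha t}$ for some $\alpha>0$ and $b\in RV_\beta$, where $\beta>-1$ solves $J(\beta)=c$.
\item[(ii)] There is a self-neglecting function $r\to\infty$ with $R(t)\sim r(\Lambda(t))$ if and only if $F$ has a Gaussian tail. In that case, for $\psi$ as in Definition \ref{defG},
\begin{equation}\label{BKR}
R(t)\sim\sqrt\pi\,\psi'(t)/\sqrt{\psi''(t)}.
\end{equation}
\end{itemize}
\end{theorem}

The second theorem starts from $R$ alone.

\begin{theorem}\label{th2}
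Let $R\in RV_\kappa$. Then $\alpha=\lim\Lambda(t)/t$ exists in $[0,\infty]$, and the following hold.
\begin{itemize}
\item[(i)] If $\alpha=0$, then $\oF\sim2^{1-\kappa}/R$.
\item[(ii)] If $0<\alpha<\infty$ and $R(t)/t\to\infty$, then $\oF(t)=b(t)e^{-\alpha t}$ with $b\in RV_{-\kappa}$, and $b\sim2^{1-\kappa}M/R$.
\item[(iii)] If $0<\alpha<\infty$ and $R(t)/t\to\ell\in(0,\infty)$, then $\oF(t)=b(t)e^{-\alpha t}$ with $b\in RV_\beta$, where $\alpha J(\beta)=\ell$.
\item[(iv)] If $0<\alpha<\infty$ and $R(t)/t\to0$, then $\int_0^\infty R^{-2}<\infty$ and $\oF(t)\sim e^{-\alpha t+\chi(t)}$ for a $C^2$ function $\chi\in RV_{2-2\kappa}$ with
\[
\chi'(t)\to0,\qquad -\chi''(t)\sim\pi\alpha^2/R(t)^2.
\]
\item[(v)] If $\alpha=\infty$, then $\int_0^\infty R^{-2}<\infty$ and $\oF\sim e^{-\psi}$ for a $C^2$ function $\psi\in RV_{2\kappa}$ with
\[
\psi'(t)\sim\Big(\pi\int_t^\infty R(u)^{-2}du\Big)^{-1},\qquad \psi''(t)\sim\pi\psi'(t)^2/R(t)^2.
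\]
\end{itemize}
\end{theorem}

These cases are exhaustive unless $\kappa=1$, $0<\alpha<\infty$ and $R(t)/t$ has no limit. In particular, they give a complete description for every index other than $1$.

\begin{corollary}\label{cor}
Let $\kappa\ge0$ and $\kappa\ne1$. Then $R\in RV_\kappa$ if and only if one of the following holds, with $\chi$ and $\psi$ of class $C^2$:
\begin{itemize}
\item[(a)] $\oF\in RV_{-\kappa}$;
\item[(b)] $\kappa>1$ and $\oF(t)=b(t)e^{-\alpha t}$ with $\alpha>0$ and $b\in RV_{-\kappa}$;
\item[(c)] $1/2\le\kappa<1$ and $\oF(t)\sim e^{-\alpha t+\chi(t)}$ with $\alpha>0$, $\chi'\to0$ and $-\chi''\in RV_{-2\kappa}$;
\item[(d)] $\kappa\ge1/2$ and $\oF\sim e^{-\psi}$ with $\psi'\to\infty$ and $\psi''\in RV_{2\kappa-2}$.
\end{itemize}
\end{corollary}

\begin{remark}
In Theorem \ref{th2}(ii)--(iv), the property $F\in\mathcal L_\alpha$ is a conclusion. It does not follow from the order of magnitude of $R$. A geometric distribution has $R(t)/t$ bounded away from $0$ and $\infty$ for large $t$, yet belongs to no $\mathcal L_\alpha$.
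\end{remark}

\begin{example}
Suppose $R(t)\sim Ct^\kappa$ with $C,\kappa>0$. If $\alpha=0$, then $\oF(t)\sim2^{1-\kappa}C^{-1}t^{-\kappa}$. For $\kappa\le1/2$ this is the only possibility. If $\alpha=\infty$, then
\[
\Lambda(t)\sim\frac{(2\kappa-1)C^2}{2\kappa\pi}\,t^{2\kappa}.
\]
If $0<\alpha<\infty$, the tail has the form \eqref{gam} when $\kappa\ge1$. When $1/2<\kappa<1$, it has the form \eqref{chi} with
\[
\rho=2-2\kappa,\qquad \chi(t)\sim\frac{\pi\alpha^2}{C^2\rho(1-\rho)}\,t^\rho,
\]
which inverts \eqref{PL}. Thus, when $R$ is asymptotic to a power and $0<\alpha<\infty$, the two families considered by Peng and Liao (2015) are the only ones that occur.
\end{example}

\begin{example}
The case left out of Theorem \ref{th2} contains other tails, which we do not classify. Let $\oF(t)=b(t)e^{-t}$, where $tb'(t)/b(t)=\beta(t)=2+\sin\log\log t$ for large $t$. The proof of Lemma \ref{cline}, applied along sequences on which $\beta(t)$ converges, gives $R(t)\sim J(\beta(t))t$. Hence $R\in RV_1$. However, $b$ is not regularly varying, and the tail is not Gaussian because $R/\Lambda\not\to0$.
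\end{example}

\section{Proofs}\label{sec4}

We begin with auxiliary lemmas. Lemmas \ref{rough}--\ref{moll} lead to Theorem \ref{th1}, and Lemmas \ref{jump} and \ref{reduce} are needed for Theorem \ref{th2}.

The event $\{X>t-u,\,Y>t+u\}$ is contained in $\{X+Y>2t\}$. Therefore
\begin{equation}\label{mid}
2\Lambda(t)\le\Lambda(t-u)+\Lambda(t+u)+\log R(t),\qquad 0\le u\le t.
\end{equation}

\begin{lemma}\label{rough}
Suppose $\log R(t)\le C\log(2+t+\Lambda(t))$ for all $t\ge0$. Then $\alpha=\lim\Lambda(t)/t$ exists in $[0,\infty]$. If $\alpha>0$, then
\begin{equation}\label{growth}
\limsup_{t\to\infty}\Lambda(t)/\Lambda(xt)\le1/x,\qquad x>1.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Fix $T>0$. Put $\lambda=\Lambda(T)/T$, $v(t)=\Lambda(t)-\lambda t-\sqrt t$ and $S=\sup_{[0,T]}v\in[0,\infty)$. Apply \eqref{mid} with $u=\min(t,T-t)$. Since $2-\sqrt2>1/2$, we obtain
\[
2v(t)\le S+\Lambda(0)-\tfrac12\sqrt t+\log R(t),\qquad 0\le t\le T.
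\]
On this interval $2+t+\Lambda(t)\le(2+S)(2+\lambda)(1+t)$. Hence $S\le C\log(2+S)+C\log(2+\lambda)+C_1$, and so $S\le C_2\log(2+\lambda)$, with constants independent of $T$. That is,
\[
\Lambda(t)\le t\,\Lambda(T)/T+\sqrt t+C_2\log\big(2+\Lambda(T)/T\big),\qquad 0\le t\le T.
\]
If $\liminf\Lambda(T)/T$ is finite, let $T\to\infty$ along a sequence realizing it. This shows that the limit exists. Taking $T=xt$ gives \eqref{growth}. \qed

\medskip
We now pass to quantiles. For $y\ge0$ let $U(y)=\inf\{t\ge0:\Lambda(t)\ge y\}$ and $U^+(y)=U(y+)$. Both are nondecreasing and unbounded, $U$ is lower semicontinuous, and $U^+$ is upper semicontinuous. We may take $X=U(E_1)$ and $Y=U(E_2)$, with $E_1,E_2$ independent standard exponential variables. Set
\[
Q(y)=e^{2y}\,\PP(X+Y>2U(y)),\qquad Q^+(y)=e^{2y}\,\PP(X+Y\ge2U^+(y)).
\]
For a continuous, strictly increasing $\phi$, set $Q_\phi(y)=e^{2y}\,\PP(\phi(E_1)+\phi(E_2)\ge2\phi(y))$. Both $t=U(y)$ and $t=U^+(y)$ satisfy $\Lambda(t-)\le y\le\Lambda(t)$. Consequently
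\begin{equation}\label{QR}
Q(y)\le R(U(y)),\qquad Q^+(y)\ge R(U^+(y)-).
\end{equation}

The two parts of Theorem \ref{th1} are proved together. Let $r$ be a positive continuous function on $[0,\infty)$ of one of two kinds:
\begin{itemize}
\item $r$ is self-neglecting and tends to infinity, in which case we put $c=0$ and $1/c=\infty$;
\item $r(y)=c(1+y)$ with $c>0$.
\end{itemize}
In both cases $r(y+r(y)x)/r(y)\to1+cx$ locally uniformly in $x>-1/c$.

The \emph{profile} of a nondecreasing function $V$ at $y$, with level $t$ and slope $a>0$, is
\[
d(x)=r(y)x-\frac{V(y+r(y)x)-t}{a}.
\]
The level is $V(y)$ unless stated otherwise. The substitution $E_1=y+r(y)x$, $E_2=y-r(y)x+s$ gives
\begin{equation}\label{basic}
\frac{e^{2y}}{r(y)}\PP\big(V(E_1)+V(E_2)>2t\big)
=\iint\one\Big\{s>d(x)+d\Big(\frac s{r(y)}-x\Big)\Big\}e^{-s}\,ds\,dx.
\end{equation}
The same identity holds with $\ge$ on both sides. The integral is over the region $E_1,E_2>0$, which eventually contains any compact subset of $(-1/c,1/c)\times\mathbb R$.

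For $k>-c^2$ define increasing model functions $\phi_k$ and their limit profiles $D_k$ by
\begin{align*}
\phi_k(y)&=\int_0^y\exp\Big(-k\int_0^v r(u)^{-2}du\Big)dv, & D_k(x)&=\tfrac12kx^2 &&(c=0),\\
\phi_k(y)&=y+kc^{-2}\log(1+y), & D_k(x)&=kc^{-2}\{cx-\log(1+cx)\} &&(c>0).
\end{align*}
Let $D_{k,y}$ be the profile of $\phi_k$ at $y$ with slope $\phi_k'(y)$. Put $m_k(x)=D_k(x)+D_k(-x)$ and
\[
I(k)=\int_{-1/c}^{1/c}e^{-m_k(x)}dx=
\begin{cases}\sqrt{\pi/k},&c=0,\\ J(k/c^2)/c,&c>0.\end{cases}
\]
The function $I$ is continuous and strictly decreasing. Let $k_*$ solve $I(k_*)=1$, and write $D_*=D_{k_*}$.

If $\Phi=A\phi_k+B$ with $A>0$, and $w=(\Phi-U)/A$, then the profile of $U$ at $y$ with slope $\Phi'(y)$ is
\begin{equation}\label{gap}
d(x)=D_{k,y}(x)+\frac{w(y+r(y)x)-w(y)}{\phi_k'(y)}.
\end{equation}

\begin{lemma}\label{fatou}
\begin{itemize}
\item[(i)] Let $d_n$ be profiles of $U$ at points $y_n\to\infty$, with any slopes. Let $g$ be measurable on an open set $O\subset(-1/c,1/c)$. Suppose that $\limsup\{d_n(x)+d_n(-x_n)\}\le g(x)$ whenever $x_n\to x\in O$. Then
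\[
\liminf Q(y_n)/r(y_n)\ge\int_Oe^{-g(x)}dx.
\]
\item[(ii)] Fix $k>-c^2$. As $y\to\infty$, we have $D_{k,y}(x)\to D_k(x)$ and $\phi_k'(y+r(y)x)/\phi_k'(y)\to1$, locally uniformly in $x>-1/c$. Moreover $Q_{\phi_k}(y)\sim I(k)r(y)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Part (i) is Fatou's lemma applied to \eqref{basic}.

In (ii), the statement on $\phi_k'$ follows from its formula and $r\to\infty$. We have $D_{k,y}(0)=D'_{k,y}(0)=0$ and, locally uniformly,
\[
D''_{k,y}(x)=-\frac{r(y)^2\phi_k''(y+r(y)x)}{\phi_k'(y)}\to\frac k{(1+cx)^2}=D_k''(x).
\]
So $D_{k,y}\to D_k$. If $c=0$, then $D_{k,y}$ is convex. For large $y$ it therefore satisfies, on its whole domain,
\begin{equation}\label{dom}
D_{k,y}(x)\ge\tfrac14k\max(|x|-1,0).
\end{equation}
Dominated convergence in \eqref{basic} gives the last claim. If $c>0$, the tail of $\phi_k(E_1)$ is asymptotic to $t^{k/c^2}e^{-t}$, and Lemma \ref{cline} applies. \qed

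\medskip
Lemmas \ref{contact}--\ref{moll} are proved under the hypothesis
\begin{equation}\label{H}
R(t)\sim r(\Lambda(t)).
\end{equation}
By Lemma \ref{smooth} we may assume in them that $r$ is $C^2$, with $r'\to c$ and $rr''\to0$. Letting $u\downarrow0$ in \eqref{mid} gives $\Lambda(t)-\Lambda(t-)\le\log R(t)=o(r(\Lambda(t)))$. So $R(t)\sim R(t-)\sim r(y)$ uniformly for $y\in[\Lambda(t-),\Lambda(t)]$. By \eqref{QR},
\begin{equation}\label{Q}
\limsup_{y\to\infty}\frac{Q(y)}{r(y)}\le1\le\liminf_{y\to\infty}\frac{Q^+(y)}{r(y)}.
\end{equation}

Call $\Phi=A\phi_k+B$, with $A>0$, a \emph{$k$-majorant} if $\Phi\ge U^+$ on $[0,\infty)$. Its \emph{contact points} are the points of equality. The associated function $w=(\Phi-U)/A$ is nonnegative and upper semicontinuous.

\begin{lemma}\label{contact}
Assume \eqref{H} and let $-c^2<k<k_*$. Every sufficiently large $y$ satisfies $p\le y\le q$ for two contact points $p,q$ of a single $k$-majorant. These can be chosen so that $p\to\infty$ as $y\to\infty$.
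\end{lemma}

\noindent{\bf Proof.} Fix $j\in(k,k_*)$, and choose $x_0<1/c$ with $\int_{-x_0}^{x_0}e^{-m_j}>1$. There is a $y_0$ with the following property:
\begin{equation}\label{nomin}
\text{no $y\ge y_0$ minimizes $U-A\phi_j$ over $[y-x_0r(y),\,y+x_0r(y)]$, for any $A>0$.}
\end{equation}
Indeed, at such a minimum \eqref{gap} gives $d\le D_{j,y}$ on $[-x_0,x_0]$. A sequence of such points tending to infinity would contradict Lemma \ref{fatou} and \eqref{Q}.

Let $A_0=\limsup U/\phi_j$. We claim that
\begin{equation}\label{lower}
U\ge A\{\phi_j-\phi_j(y_0)\}\quad\text{on }[0,\infty),\qquad 0<A<A_0.
\end{equation}
Put $z^*=\max_{y\le z}\{y+x_0r(y)\}$. There are arbitrarily large $z$ with $U>A\phi_j$ on $[z,z^*]$. For $c=0$ this holds because $U$ is nondecreasing, $z^*\sim z$, and $\phi_j(z^*)\le(z^*/z)\phi_j(z)$ by concavity. For $c>0$ it holds because $\phi_j(y)\sim y$ and $U(y)/y$ has a limit in $[0,\infty]$, by Lemma \ref{rough}. If \eqref{lower} failed, then for a large such $z$ the minimum of $U-A\phi_j$ over $[0,z^*]$ would be less than $-A\phi_j(y_0)$. It would be attained in $(y_0,z)$, contrary to \eqref{nomin}. This proves the claim.

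By \eqref{lower}, $A_0<\infty$. Since $U$ is unbounded, $\phi_j\to\infty$, and hence also $\phi_k\to\infty$. Let $\gamma=\lim\phi_j'/\phi_k'\in[0,1]$. Then $A_1:=\gamma A_0=\limsup U^+/\phi_k$. We next show that
\begin{equation}\label{diverge}
U-A_1\phi_k\to\infty.
\end{equation}
This is clear if $A_1=0$. Otherwise \eqref{lower} gives $U-A_1\phi_k\ge A_0(\phi_j-\gamma\phi_k)-O(1)$. For $c>0$, the difference $\phi_j-\gamma\phi_k$ is a positive multiple of $\log(1+y)$. For $c=0$, the condition $\gamma>0$ means that $\int_0^\infty r^{-2}<\infty$, so $\phi_k'(\infty)>0$. Since $r(y)=o(y)$, for large $y$ we get
\[
\phi_j'(y)-\gamma\phi_k'(y)\ge\gamma\phi_k'(\infty)(j-k)\int_y^\infty r^{-2}\ge1/y.
\]
Thus \eqref{diverge} holds in both cases.

For $A>A_1$, the upper semicontinuous function $U^+-A\phi_k$ tends to $-\infty$. It has a least maximizer $p(A)$ and a greatest maximizer $q(A)$, and these are contact points of one $k$-majorant. Both are nonincreasing in $A$. By \eqref{diverge}, $p(A)\to\infty$ as $A\downarrow A_1$. Given $y>q(A_1+1)$, let $A=\sup\{A'>A_1:q(A')\ge y\}$. Limits of maximizers as $A'\to A$ are maximizers for $A$, so $p(A)\le y\le q(A)$. Finally $A\to A_1$ as $y\to\infty$, so $p(A)\to\infty$. \qed

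\begin{lemma}\label{flat}
Assume \eqref{H}, and let $\eta>0$ and $0<K<1/c$. For every $k<k_*$ close enough to $k_*$ there is a $p_0$ with the following property. If $p\ge p_0$ is a contact point of a $k$-majorant, then
\[
w\le\eta\,\phi_k'(p)\quad\text{on }[p-Kr(p),\,p].
\]
\end{lemma}

\noindent{\bf Proof.} Suppose not. Then there are $k_n\uparrow k_*$ such that, for each $n$, the bound fails at arbitrarily large contact points. Choose such a point $p_n$, with majorant $\Phi_n$, and write $r_n=r(p_n)$ and $f_n=D_{k_n,p_n}$. By Lemma \ref{fatou}(ii) we can take $p_n\to\infty$ so fast that $f_n\to D_*$ locally uniformly and $Q_{\phi_{k_n}}(p_n)/r_n\to1$.

Let $d_n$ be the profile of $U$ at $p_n$ with level $U^+(p_n)=\Phi_n(p_n)$ and slope $\Phi_n'(p_n)$. Then
\[
d_n(x)-f_n(x)=w_n(p_n+r_nx)/\phi_{k_n}'(p_n)\ge0.
\]
By assumption $d_n(z_n)>f_n(z_n)+\eta$ for some $z_n\in[-K,0]$. We may suppose that $z_n\to z$.

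Write $x'=s/r_n-x$. By \eqref{basic} and \eqref{Q},
\[
\iint\one\{f_n(x)+f_n(x')\le s<d_n(x)+f_n(x')\}e^{-s}\,ds\,dx
\le\frac{Q_{\phi_{k_n}}(p_n)-Q^+(p_n)}{r_n}\to0.
\]
Fix $\delta>0$ and a compact subset of $(-1/c,1/c)$, and let $n$ be large. If $x$ is in this subset and $d_n(x)>f_n(x)+3\delta$, then the indicator equals $1$ for $\delta<s-m_{k_*}(x)<2\delta$. So the measure of the set of such $x$ tends to $0$. Hence $d_n\to D_*$ locally in measure on $(-1/c,1/c)$.

Now put $y_n=p_n+r_nz_n$. The substitution $E_1=y_n+r_nx$, $E_2=y_n-r_nx+s$ gives
\[
\frac{Q(y_n)}{r_n}=\iint\one\{s>d_n(z_n+x)+d_n(z_n+x')-2d_n(z_n)\}e^{-s}\,dx\,ds.
\]
Since $z\le0$, both $z+x$ and $z-x$ lie in $(-1/c,1/c)$ when $|x|<z+1/c$. Use convergence in measure in $x$ for each fixed $s$, and then Fatou's lemma in $s$. This gives
\[
\liminf\frac{Q(y_n)}{r_n}\ge e^{2\eta}\int_{|x|<z+1/c}e^{2D_*(z)-D_*(z+x)-D_*(z-x)}dx=e^{2\eta}(1+cz),
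\]
because the exponent in the integral equals $-m_{k_*}(x/(1+cz))$. As $r(y_n)/r_n\to1+cz>0$, this contradicts \eqref{Q}. \qed

\medskip
The next lemma carries this estimate across the intervals between contact points. Put $h=1/(2+2c)$.

\begin{lemma}\label{bridge}
Assume \eqref{H}. There are slopes $a(y)>0$ such that the profile of $U$ at $y$ with slope $a(y)$ converges to $D_*$ uniformly on $[-h,0]$ as $y\to\infty$.
\end{lemma}

\noindent{\bf Proof.} Fix $\eta>0$. For $0<K<1/c$ define
\[
\theta(k,K)=\begin{cases}e^{-kK^2},&c=0,\\ 2^{|k|/c^2}(1-cK)^{1+k/c^2},&c>0.\end{cases}
\]
Choose $K\in(h,1/c)$ with $\theta(k_*,K)<1-e^{-\eta}$. Then choose $k<k_*$ so close to $k_*$ that Lemma \ref{flat} applies, that $\theta(k,K)\le1-e^{-\eta}$, and that $|D_k-D_*|\le\eta$ on $[-h,0]$. Write $\phi=\phi_k$.

For contact points $p\le q$ of a $k$-majorant, put $p'=p-Kr(p)$ and $q'=q-Kr(q)$. We call $[p',p]$ and $[q',q]$ the strips. As $p\to\infty$ we have $\sup_{y\ge p}\phi'(y)\sim\phi'(p)$. So Lemma \ref{flat} gives $w\le(\eta+o(1))\phi'(p)$ on both strips.

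\smallskip
\emph{Step 1. For all such pairs with $p$ large enough,}
\begin{equation}\label{max}
0\le w\le3\eta\,\phi'(p)\quad\text{on }[p',q].
\end{equation}
Suppose this fails along a sequence with $p\to\infty$, whose index we suppress. Let $y$ maximize $w$ over $[p',q]$. Then $p<y<q'$. The profile \eqref{gap} satisfies $d(x)\le D_{k,y}(x)$ when $y+r(y)x\in[p',q]$. Eventually it also satisfies $d(x)\le D_{k,y}(x)-\eta$ when $y+r(y)x$ lies in a strip.

Put $G(L)=\int_L^{1/c}e^{-m_k}$. After passing to a subsequence, define $0\le L_1\le L_2\le1/c$ as follows.

If $c=0$, let $L_2=\lim\min(y-p',q-y)/r(y)$ and $L_1=L_2-K$. When $L_2$ is finite, the strip at the nearer end has length $(K+o(1))r(y)$ by self-neglect, so $L_1\ge0$. The inequality $(x+K)^2\ge x^2+K^2$ for $x\ge0$ gives $G(L_2)\le\theta(k,K)G(L_1)$. When $L_2=\infty$, both sides vanish.

If $c>0$, let $\tau=\lim(1+p)/(1+y)\in[0,1]$, and define $L_1,L_2$ by $1-cL_1=\tau$ and $1-cL_2=(1-cK)\tau$. Here
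\[
G(L)=c^{-1}\int_0^{1-cL}\{v(2-v)\}^{k/c^2}dv.
\]
Rescaling $v$ gives $G(L_2)\le\theta(k,K)G(L_1)$ again. We may have chosen $K$ with $1-cK\le1/2$. Then $y<q'$ implies $y+r(y)x<q$ for all $x<1/c$.

In both cases, the points $y\pm r(y)x$ eventually lie in $[p',q]$ if $|x|<L_2$, and one of them lies in a strip if $L_1<|x|<L_2$. Both statements hold locally uniformly in $x$. Apply Lemma \ref{fatou}(i) on $\{|x|<L_2,\ |x|\ne L_1\}$ with $g=m_k-\eta\one\{|x|>L_1\}$. By \eqref{Q},
\[
1\ge I(k)-2G(L_2)+2(e^\eta-1)\{G(L_1)-G(L_2)\}\ge I(k)>1.
\]
This contradiction proves \eqref{max}.

\smallskip
\emph{Step 2. As $p\to\infty$, $\phi'(y)\sim\phi'(p)$ uniformly for $y\in[p,q]$.}
For $c>0$ this holds because $\phi'\to1$. For $c=0$ it suffices, by Lemma \ref{fatou}(ii), to show that $(q-p)/r(p)$ stays bounded. Suppose that it tends to infinity along a sequence with $p\to\infty$.

Fix $j\in(k,\pi)$ and $x_0$ with $\int_{-x_0}^{x_0}e^{-jx^2}dx>1$. Put $L_0=\sqrt{6\eta/(j-k)}$ and $L=L_0+2x_0$. By \eqref{max}, the function $v(x)=w(p+r(p)x)/\phi'(p)$ eventually takes values in $[0,3\eta]$ on $[0,2L]$. Let $z$ maximize $v(x)-(j-k)(x-L)^2/2$ over this interval. Then $|z-L|\le L_0$, and
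\[
v(z+x)-v(z)\le(j-k)\{x^2/2+(z-L)x\},\qquad|x|\le2x_0.
\]
At $y=p+r(p)z$ we have $r(y)\sim r(p)$ and $\phi'(y)\sim\phi'(p)$. So the profile \eqref{gap} at $y$ satisfies
\[
d(x)\le jx^2/2+(j-k)(z-L)x+o(1)
\]
uniformly for $|x|\le x_0$. The linear terms cancel in the hypothesis of Lemma \ref{fatou}(i), which therefore holds with $g(x)=jx^2$ on $(-x_0,x_0)$. This contradicts \eqref{Q}.

\smallskip
\emph{Step 3.} Given a large $y$, take $p\le y\le q$ from Lemma \ref{contact}. The function $y-hr(y)$ is eventually increasing, so $[y-hr(y),y]\subset[p',q]$. By Steps 1 and 2, the profile \eqref{gap} satisfies $|d-D_*|\le4\eta+o(1)$ on $[-h,0]$. Since $\eta$ is arbitrary, the infimum of $\sup_{[-h,0]}|d-D_*|$ over all slopes tends to $0$ as $y\to\infty$. \qed

\begin{lemma}\label{moll}
Assume \eqref{H}. There is a $C^2$ function $W\to\infty$, with $W'>0$ on a half-line, such that
\begin{equation}\label{ode}
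-r(y)^2\,W''(y)/W'(y)\to k_*,
\end{equation}
and such that its inverse $\psi$ satisfies $\oF\sim e^{-\psi}$.
\end{lemma}

\noindent{\bf Proof.} Choose a smooth real function $\zeta$ with compact support in $(-h,0)$ such that
\[
\int\zeta(x)dx=1,\qquad\int x\zeta(x)dx=\int D_*(x)\zeta(x)dx=0.
\]
This is possible because $1,x,D_*$ are linearly independent unless $D_*=0$. For large $v$ put
\[
W(v)=\int U(v+r(v)x)\zeta(x)dx=\int U(u)\,\zeta\Big(\frac{u-v}{r(v)}\Big)\frac{du}{r(v)}.
\]
The second expression shows that $W$ is $C^2$.

Let $d$ be the profile at $y$ from Lemma \ref{bridge}, and let $\lambda(\xi)=r(y+r(y)\xi)/r(y)$. Then $\lambda(0)=1$, $\lambda'(0)\to c$ and $\lambda''(0)\to0$ as $y\to\infty$. Moreover,
\[
\frac{W(y+r(y)\xi)-U(y)}{a(y)}=r(y)\xi-\int d(u)\,\zeta\Big(\frac{u-\xi}{\lambda(\xi)}\Big)\frac{du}{\lambda(\xi)}.
\]
At $\xi=0$, the last integral and its first two derivatives involve $d$ only on the support of $\zeta$. They therefore converge to the corresponding values for the function
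\[
\xi\mapsto\int D_*\big(\xi+(1+c\xi)x\big)\zeta(x)dx.
\]
This function is $D_*$, since $D_*(\xi+(1+c\xi)x)=D_*(\xi)+k_*\xi x+D_*(x)$. Hence
\[
W(y)=U(y)+o(a(y)),\qquad W'(y)\sim a(y),\qquad r(y)^2W''(y)/a(y)\to-k_*,
\]
which proves \eqref{ode}.

In particular $W''/W'\to0$. So for each $\varepsilon>0$ we eventually have $W(y-\varepsilon)<U(y)<W(y+\varepsilon)$. Thus $W\to\infty$ and $U(y-\varepsilon)<W(y)<U(y+\varepsilon)$ for large $y$. This gives $|\Lambda(W(y))-y|\le\varepsilon$, that is, $\Lambda=\psi+o(1)$. \qed

\medskip
We now drop \eqref{H} and assume $R\in RV_\kappa$. Lemma \ref{rough} applies, so $\alpha=\lim\Lambda(t)/t$ exists.

\begin{lemma}\label{jump}
Let $R\in RV_\kappa$. Suppose that $\alpha=0$, or that $0<\alpha<\infty$ and $R(t)/t\to\infty$. Then $M\in RV_0$ and $b\sim2^{1-\kappa}M/R$.
\end{lemma}

\noindent{\bf Proof.} We first show that $\omega=Rb/M$ is bounded. For $\alpha=0$ we have $\omega=R\oF\le2$.

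Let $\alpha>0$. For $0<\lambda<\alpha$, the number $N=\sup_{t\ge0}e^{\lambda t}\oF(t)$ is finite. Suppose $N\ge1$. Then $X$ is stochastically smaller than $(E_1+\log N)/\lambda$, so $\overline{F*F}(2t)\le N^2(1+2\lambda t)e^{-2\lambda t}$. Choose $t$ with $e^{\lambda t}\oF(t)\ge N/2$. Then $R(t)\le4(1+2\alpha t)$, which forces $t\le t_0$ for some $t_0$ independent of $\lambda$. Thus $N\le2e^{\alpha t_0}$ in every case. Letting $\lambda\uparrow\alpha$ shows that $b$ is bounded.

For large $t$ put $S=\sup_{s\ge t}b(s)$, and choose $s\ge t$ with $b(s)\ge S/2$. By \eqref{split},
\[
(R(s)-1)S^2/4\le2SM(s)\le2S\{M(t)+\alpha sS\}.
\]
Since $R(s)/s\to\infty$, it follows that $b(t)\le S\le16M(t)/R(s)$. As $\kappa\ge1$, Potter's bounds show that $R(t)/R(s)$ is bounded. So $\omega$ is bounded.

In both cases $tM'(t)/M(t)=\alpha t\omega(t)/R(t)$ almost everywhere, and the right side tends to $0$. Hence $M\in RV_0$. Also $b=o(M)$, so $\mu[0,t]\sim M(t)$. Rewrite \eqref{split} as
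\begin{equation}\label{omega}
\Big(1-\frac1{R(t)}\Big)\omega(t)^2=\int_{[0,t]}\omega(2t-u)\,\nu_t(du),\qquad
\nu_t(du)=\frac{2R(t)M(2t-u)}{R(2t-u)M(t)^2}\,\mu(du).
\end{equation}
For each $\varepsilon\in(0,1)$ we have $\mu(\varepsilon t,t]=o(M(t))$. Therefore $\nu_t[0,t]\to2^{1-\kappa}$.

It follows that $\tilde\omega=2^\kappa\omega$ satisfies $\tilde\omega(t)^2\ge\inf_{[t,2t]}\tilde\omega$ for large $t$. By iteration,
\[
\log\tilde\omega(t)\ge2^{-n}\inf_{[t,2^nt]}\log\tilde\omega.
\]
The right side tends to $0$ as $n\to\infty$, because $\log\omega(s)$ is locally bounded and is $o(s)$ by the definition of $\alpha$. So $\liminf\omega>0$, and $R=\omega M/b\to\infty$.

Let $\omega_-$ and $\omega_+$ be the lower and upper limits of $\omega$, both in $(0,\infty)$. By \eqref{omega}, $\omega_+^2\le2^{1-\kappa}\omega_+$ and $\omega_-^2\ge2^{1-\kappa}\omega_-$. Hence $\omega\to2^{1-\kappa}$. \qed

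\begin{lemma}\label{reduce}
Let $R\in RV_\kappa$. Suppose that $\alpha=\infty$, or that $0<\alpha<\infty$ and $R(t)/t\to0$. Then $R\sim r(\Lambda)$ for a self-neglecting function $r\to\infty$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: $R\to\infty$.} Use Lemma \ref{fatou} with the scale $\sqrt{1+y}$ in place of $r$. For this scale $\phi_2(y)=y/(1+y)$. For $A>0$ the function $U-A\phi_2$ has a global minimizer $y_A$, and $y_A\to\infty$ as $A\to\infty$. By \eqref{QR}, \eqref{gap} and Lemma \ref{fatou},
\[
R(U(y_A))\ge Q(y_A)\ge\big(\sqrt{\pi/2}-o(1)\big)\sqrt{y_A}.
\]
Since $\alpha>0$, we have $U(y)=O(y)$. Hence $\kappa\ge1/2$, and $R\to\infty$.

\smallskip
\emph{Step 2: $R=o(\Lambda)$.} This is immediate unless $\alpha=\infty$ and $\kappa\ge1$, so assume both. For large $T$ put $N=\Lambda(T)$ and $\phi(y)=(1+\sqrt{y/N})^2$. The quotient $U^+/\phi$ tends to $0$, so it attains its maximum $A$ at some point $y$. Put $t=U^+(y)$. Then $t\ge A\ge U^+(N)/4\ge T/4$. In particular $y>0$ and $\phi(y)=t/A\le4t/T$. Since $U\le A\phi$, \eqref{QR} gives $R(t-)\le Q^+(y)\le Q_\phi(y)$.

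Put $\delta=-\phi''(y)/\phi'(y)$, so that $1/\delta=2y(1+\sqrt{y/N})\le2N\phi(y)^{3/2}$. The function $\phi$ is concave and $|\phi''|$ decreases. Therefore
\[
\phi(y+u)\le\phi(y)+\phi'(y)\{u-\tfrac12\delta\min(u,0)^2\},\qquad u\ge-y.
\]
On the event defining $Q_\phi(y)$, either both $E_i\ge y$, or one of them equals $y-u$ with $u>0$ and the other is at least $y+u+\delta u^2/2$. It follows that
\[
R(t-)\le1+2\int_0^\infty e^{-\delta u^2/2}du\le1+2\sqrt{\pi\Lambda(T)}\,(4t/T)^{3/4}.
\]
As $\kappa\ge1$ and $t\ge T/4$, Potter's bounds give $R(t-)\ge C^{-1}R(T)(t/T)^{3/4}$ with $C$ independent of $T$. Hence $R(T)=O(\sqrt{\Lambda(T)})$.

\smallskip
\emph{Step 3.} By \eqref{growth}, $U(\Lambda(t))\sim t$, and $U(y')\sim U(y)$ whenever $y'\sim y$. So $r_0(y)=R(U(y))$ satisfies $R\sim r_0(\Lambda)$, and $r_0(y')\sim r_0(y)$ whenever $y'\sim y$. By Step 1, $r_0\to\infty$. By Step 2 and the inequality $\Lambda(U(y)/2)<y$,
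\[
r_0(y)=O\big(R(U(y)/2)\big)=o(y).
\]
The continuous function $r(y)=\int_y^{y+1}r_0$ is asymptotic to $r_0$ and has the required properties. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} (i) The ``if'' part is Lemma \ref{cline}. Conversely, let $R/\Lambda\to c$. Then \eqref{H} holds with $r(y)=c(1+y)$, and $k_*=c^2\beta$ with $J(\beta)=c$. By \eqref{ode}, $W''(y)/W'(y)=-(\beta+o(1))y^{-2}$. So $W'$ tends to a limit $1/\alpha\in(0,\infty)$, and $\alpha W'(y)=1+(\beta+o(1))/y$. For the inverse function this gives $\psi(t)\sim\alpha t$ and
\[
\psi'(t)=\alpha-(\beta+o(1))/t.
\]
Hence $e^{\alpha t}\oF(t)\sim e^{\alpha t-\psi(t)}$ belongs to $RV_\beta$.

(ii) Assume \eqref{H} with $c=0$, so that $k_*=\pi$. Take $W$ and $\psi$ from Lemma \ref{moll}. At $t=W(y)$ we have $\psi''(t)=-W''(y)/W'(y)^3$. By \eqref{ode} this is eventually positive, and
\[
\sigma(t):=\psi''(t)^{-1/2}\sim r(y)W'(y)/\sqrt\pi.
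\]
Also by \eqref{ode}, $W'(y+r(y)x)\sim W'(y)$ locally uniformly in $x$. Therefore
\[
W(y+r(y)x)=t+(\sqrt\pi\,x+o(1))\sigma(t)
\]
locally uniformly. Since the left side is eventually positive for every $x$, we get $\sigma(t)=o(t)$. These relations show that $\sigma$ is self-neglecting, so $F$ has a Gaussian tail.

Conversely, let $\psi$ be as in Definition \ref{defG}, and put $\sigma=(\psi'')^{-1/2}$. Then $\psi'(t+\sigma(t)x)=\psi'(t)+(x+o(1))/\sigma(t)$ locally uniformly. As $\psi'$ is eventually positive, $\sigma\psi'\to\infty$. Consequently
\[
\psi'(t+\sigma(t)x)\sim\psi'(t),\qquad\psi(t+\sigma(t)x)=\psi(t)+(x+o(1))\sigma(t)\psi'(t).
\]
So the function $r$ defined by $r(\psi(t))=\sqrt\pi\,\sigma(t)\psi'(t)$ is self-neglecting and tends to infinity. Extend it to a positive continuous function on $[0,\infty)$.

The inverse of $\psi$ solves $-W''/W'=\pi/r^2$, so it eventually coincides with a function $W=A\phi_\pi+B$, $A>0$. We have $U(y)=W(y+o(1))$, and $U(y)\le W(y+C)$ for all $y\ge0$ and some constant $C$. Hence the profile of $U$ at $y$, with level $W(y)$ and slope $W'(y)$, converges locally uniformly to $D_\pi$. It is also bounded below by $D_{\pi,y}(x+C/r(y))-C$. By \eqref{basic}, \eqref{dom} and dominated convergence,
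\[
e^{2y}\,\PP(X+Y>2W(y))\sim r(y).
\]
Taking $y=\psi(t)$ gives $R(t)\sim r(\psi(t))\sim r(\Lambda(t))$, and with it \eqref{BKR}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} The limit $\alpha$ exists by Lemma \ref{rough}. Parts (i) and (ii) follow from Lemma \ref{jump}, and (iii) is Theorem \ref{th1}(i) with $c=\ell/\alpha$.

In cases (iv) and (v), Lemma \ref{reduce} and Theorem \ref{th1}(ii) give $\oF\sim e^{-\psi}$ with $\psi$ eventually convex and $-(1/\psi')'\sim\pi/R^2$. Convexity gives $\psi'\to\alpha$. So $R^{-2}$ is integrable and
\[
\frac1{\psi'(t)}-\frac1\alpha\sim\pi\int_t^\infty R(u)^{-2}du.
\]
By Karamata's theorem, the right side belongs to $RV_{1-2\kappa}$.

If $\alpha=\infty$, this gives $\psi'\in RV_{2\kappa-1}$, and (v) follows. If $\alpha<\infty$, put $\chi(t)=\alpha t-\psi(t)$. Then $-\chi''\sim\pi\alpha^2/R^2$ and $\chi'(t)\sim\pi\alpha^2\int_t^\infty R^{-2}$. Since $R(t)=o(t)$, we have $t\chi'(t)\to\infty$. Thus $\chi\to\infty$ and $\chi\in RV_{2-2\kappa}$, which proves (iv). \qed

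\medskip
\noindent{\bf Proof of Corollary \ref{cor}.} If $R\in RV_\kappa$ with $\kappa\ne1$, then $R(t)/t$ tends to $0$ or $\infty$, and Theorem \ref{th2} gives one of (a)--(d). Here integrability of $R^{-2}$ forces $\kappa\ge1/2$.

Conversely, (a) and (b) imply $R\in RV_\kappa$ by Lemma \ref{cline}. In (c), put $\psi(t)=\alpha t-\chi(t)$; then $(\psi'')^{-1/2}\in RV_\kappa$ and $\psi'\to\alpha$. In (d), $(\psi'')^{-1/2}\in RV_{1-\kappa}$ and $\psi'\in RV_{2\kappa-1}$. A continuous regularly varying function of index less than $1$ is self-neglecting. So the tail is Gaussian in both cases, and \eqref{BKR} gives $R\in RV_\kappa$. \qed

\begin{thebibliography}{99}

\bibitem{AHLT} Asmussen, S., Hashorva, E., Laub, P.J. and Taimre, T. (2017). Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.

\bibitem{BKR93} Balkema, A.A., Kl\"uppelberg, C. and Resnick, S.I. (1993). Densities with Gaussian tails. \emph{Proc. London Math. Soc.} (3) 66, 568--588.

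\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem{CS} Caffarelli, L. and Silvestre, L. (2009). Regularity theory for fully nonlinear integro-differential equations. \emph{Comm. Pure Appl. Math.} 62, 597--638.

\bibitem{C86} Cline, D.B.H. (1986). Convolution tails, product tails and domains of attraction. \emph{Probab. Theory Related Fields} 72, 529--557.

\bibitem{FF} Feldheim, N.D. and Feldheim, O.N. (2016). Mean and minimum of independent random variables. arXiv:1609.03004.

\bibitem{FK} Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. \emph{Ann. Probab.} 35, 366--383.

\bibitem{OVV} Omey, E., Van Gulck, S. and Vesilo, R. (2018). Semi-heavy tails. \emph{Lith. Math. J.} 58, 480--499.

\bibitem{PL15} Peng, Z. and Liao, X. (2015). Second-order asymptotics for convolution of distributions with light tails. arXiv preprint, May 2015.

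\bibitem{R87} Rootz\'en, H. (1987). A ratio limit theorem for the tails of weighted sums. \emph{Ann. Probab.} 15, 728--747.

\end{thebibliography}

\end{document}
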